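# A Short Proof of the Sampling Bound for Almost Budget Balanced Allocation of a Divisible Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the design of linear rebates when one divisible good is shared among $n\ge2$ agents who submit scalar bids. A bid $b$ stands for the surrogate valuation $bU(\cdot)$. The worst-case optimal linear rebates solve a program with a continuum of constraints. Thirumulanathan et al. (2017) showed that keeping only the constraints on an $\varepsilon$-cover changes the optimal value by $O(\varepsilon)$. We give a short, self-contained proof, in which an explicit correction of the rebate coefficients replaces their case analysis. The proof needs only that $U$ be continuous, concave and nondecreasing with $U(0)=0<U(1)$. It bounds the change in value by $3(n+1)n^{3/2}\varepsilon$, for every such $U$ and every $\varepsilon$. One auxiliary assertion of the original theorem, a uniform Lipschitz property, can fail for coarse covers. We determine exactly when it holds.

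## 1. Introduction

This paper concerns a social planner who divides a good among strategic agents and has no use for their money. Each agent sends a scalar bid $b$, which the planner reads as the valuation $a\mapsto bU(a)$. The planner allocates efficiently for these valuations, charges Vickrey-Clarke-Groves (VCG) payments, and hands back as much as possible in rebates without running a deficit. Two instances are worth keeping in mind.

*Example 1.* Users share a communication link, and $U(a)=a^{1-\alpha}$ with $0<\alpha<1$. The VCG surplus is a nonlinear function of the ordered bids, so avoiding a deficit imposes infinitely many constraints on the rebates.

*Example 2.* With $U(a)=\min\{ma,1\}$ and an integer $1\le m<n$, the mechanism is the auction of $m$ identical units to agents who each want one unit.

Yang and Hajek (2007) and Johari and Tsitsiklis (2009) introduced the underlying scalar strategy VCG (SSVCG) mechanism. Guo and Conitzer (2009) and Moulin (2009) found the worst-case optimal rebates for Example 2. Chorppath et al. (2011) treated a divisible good by sampling the constraints at random.

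Thirumulanathan et al. (2017), abbreviated TVBS below, obtained a deterministic guarantee for the SSVCG mechanism. Their Theorem 6 asserts that the rebate design problem has two Lipschitz properties and an error bound. Their Theorem 5 deduces that sampling on an $\varepsilon$-cover changes the value by $O(\varepsilon)$. Theirs is the only earlier proof known to us.

The difficulty is in the error bound, which says that a nearly feasible point is near a feasible one. TVBS move the point along a path until it becomes feasible. They distinguish three cases, locate an active constraint in each by a compactness argument, and estimate its slope. They also use the envelope theorem and the optimality conditions of the allocation problem to show that the surplus is monotone.

Linear error bounds go back to Hoffman (1952) for finite systems and to Robinson (1975) for convex systems with a Slater point. Still (2001) studied discretization rates for general semi-infinite programs. Our system is infinite and, as written, has no Slater point. We use none of these results.

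In this paper, we (1) prove the error bound by writing down a feasible point and checking it directly, and (2) prove monotonicity of the surplus by an exchange of allocations. No derivatives or active constraints appear. For continuous, concave, nondecreasing $U$ with $U(0)=0<U(1)$, we obtain a bound on the value that is independent of $U$ and never larger than that of TVBS. Their uniform Lipschitz assertion needs a qualification: it holds exactly when the sampled constraint set is bounded, which is automatic for $\varepsilon\le1/(2\sqrt n)$. The error bound and the bound on the value need no such qualification.

Several ingredients are borrowed. The partial sums of the rebate coefficients and the zero-one test profiles come from Guo and Conitzer (2009). Shifting these sums down and truncating at zero is the path used by TVBS. Our contribution is to show that a shift equal to the constraint violation already suffices. The check adapts a standard device for polymatroids, in which one discards the coordinates where a vector is not positive and appeals to monotonicity (Edmonds, 1970; Schrijver, 2003, Ch. 44). The link between submodular welfare and monotone VCG revenue is known from Ausubel and Milgrom (2002), and the exchange argument is in the style of Topkis (1978). Additive corrections of a bounded deficit are also used for public projects, where participation constraints are absent; see Guo (2026).

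Section 2 sets up the optimization problem. Section 3 proves two lemmas about its constraints, and Section 4 derives the main theorem. Section 5 compares the result with that of TVBS. Appendix A proves the monotonicity of the surplus.

## 2. The setting

### 2.1. Welfare and surplus

There are $n\ge2$ agents and one unit of the good. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The function $U:[0,1]\to\mathbb R$ is continuous, concave and nondecreasing, with $U(0)=0$ and $u:=U(1)>0$.

TVBS require in addition that $U$ be strictly concave, strictly increasing and continuously differentiable, with $U'(0)=\infty$.

For a bid profile $\theta\in\mathbb R_+^n$, the optimal surrogate welfare is
$$
\sigma(\theta)=\max\Big\{\sum_{j=1}^n\theta_jU(a_j)\;:\;a_j\ge0,\ \sum_{j=1}^n a_j\le1\Big\}.
$$
Let $\sigma_{-k}(\theta)$ be the same maximum with $a_k=0$. The VCG surplus before rebates is
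$$
p(\theta)=\sum_{k=1}^n\sigma_{-k}(\theta)-(n-1)\sigma(\theta). \tag{1}
$$
These functions are positively homogeneous of degree one. Proposition 4 in Appendix A shows that $p$ is nondecreasing in every bid.

Ordered and normalized bids form the compact set
$$
\Theta=\{\theta:\ 1=\theta_1\ge\theta_2\ge\dots\ge\theta_n\ge0\}.
$$
Let $e_k$ be the profile with $k$ ones followed by $n-k$ zeros, and put $B=p(e_n)$. With $\theta_{n+1}=0$, every $\theta\in\Theta$ is the convex combination
$$
\theta=\sum_{k=1}^n w_ke_k,\qquad w_k=\theta_k-\theta_{k+1}. \tag{2}
$$
Monotonicity of $p$ and the inequalities $\sigma_{-k}\le\sigma$ give, on $\Theta$,
$$
0\le p\le B,\qquad p\le\sigma,\qquad u\le\sigma\le nu. \tag{3}
$$

### 2.2. Linear rebates

Each agent receives $\sum_{j=2}^{n-1}c_j\beta_j$, where $\beta_j$ is the $j$th highest of the other agents' bids. As in TVBS, the variables are the partial sums $x_j=c_2+\dots+c_j$ for $2\le j\le n-1$, together with a bound $x_n$ on the ratio of retained surplus to welfare. They range over
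$$
A=\{x=(x_2,\dots,x_n):\ x_j\ge0\text{ for all }j,\ x_n\le1\}.
$$
The sign constraints encode voluntary participation. With $x_0=x_1=0$, the total rebate at an ordered profile is
$$
R(x,\theta)=\sum_{j=2}^{n-1}(x_j-x_{j-1})\big(j\theta_{j+1}+(n-j)\theta_j\big).
$$
We use this formula, which is linear in $\theta$, on all of $\mathbb R_+^n$. At $\theta=e_k$, the second factor is $n$ for $j<k$, is $n-k$ for $j=k$, and is zero for $j>k$. Hence
$$
R(x,e_k)=kx_{k-1}+(n-k)x_k,\qquad 1\le k\le n. \tag{4}
$$
So $R(x,e_k)$ is a combination of $x_2,\dots,x_{n-1}$ with nonnegative integer coefficients that sum to at most $n$.

### 2.3. The uncertain convex program and its sampled version

The feasibility and worst-case constraints are
$$
\text{(F)}\quad R(x,\theta)\le p(\theta),\qquad\qquad
\text{(W)}\quad p(\theta)-R(x,\theta)\le x_n\sigma(\theta).
$$
Together they read $g(x,\theta)\le0$, where
$$
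g(x,\theta)=\max\{R(x,\theta)-p(\theta),\ p(\theta)-R(x,\theta)-x_n\sigma(\theta)\}.
$$
A finite set $T\subset\Theta$ is an *$\varepsilon$-cover* if every point of $\Theta$ is within distance $\varepsilon$ of $T$. Define
$$
\mathbb X=\{x\in A: g(x,\theta)\le0\ \ \forall\theta\in\Theta\},\qquad
\mathbb Y=\{x\in A: g(x,\theta)\le0\ \ \forall\theta\in T\}.
$$
The uncertain convex program of TVBS (Section 6) minimizes $f(x)=x_n$ over $\mathbb X$. The sampled program minimizes $f$ over $\mathbb Y$. Call their values $t^*$ and $t_T$. By (3), $(0,\dots,0,1)\in\mathbb X\subset\mathbb Y$, so
$$
0\le t_T\le t^*\le1. \tag{5}
$$

The three properties asserted in Theorem 6 of TVBS are the following.

- **(a)** The objective $f$ is $K_1$-Lipschitz on $\mathbb Y$.
- **(b)** There is one constant $K_2$ such that $g(y,\cdot)$ is $K_2$-Lipschitz on $\Theta$ for all $y\in\mathbb Y$.
- **(c)** There is a constant $K_3$ such that each $y\in\mathbb Y\setminus\mathbb X$ admits $\theta\in\Theta$ and $x\in\mathbb X$ with $\|y-x\|\le K_3\,g(y,\theta)$.

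## 3. Two properties of the constraints

Assumption 1 is in force throughout.

### 3.1. Restoring feasibility

The first lemma is the heart of the proof.

**Lemma 1.** *Let $y\in A$ and $\delta\ge0$ satisfy $g(y,\theta)\le\delta$ for all $\theta\in\Theta$. Put*
$$
x_j=\max\{y_j-\delta,\,0\}\quad(2\le j\le n-1),\qquad
x_n=\min\Big\{1,\ y_n+\frac{(n+1)\delta}{u}\Big\}.
$$
*Then $x\in\mathbb X$.*

**Proof.** Clearly $x\in A$. Fix $\theta\in\Theta$ and write it as in (2).

Each of the coordinates $2,\dots,n-1$ has dropped by at most $\delta$, and by exactly $\delta$ if it is still positive. So (4) shows that $R(x,e_k)\le R(y,e_k)-\delta$ for every $k$ in
$$
S=\{k:R(x,e_k)>0\}.
$$
Keep only these terms of (2), and set $\eta=\sum_{k\in S}w_ke_k$. Then $\eta\le\theta$ coordinatewise, and $\eta$ is $\eta_1=\sum_{k\in S}w_k$ times a point of $\Theta$. Therefore
$$
R(x,\theta)=R(x,\eta)\le R(y,\eta)-\delta\eta_1\le p(\eta)\le p(\theta).
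$$
The second inequality is the hypothesis on $y$, scaled by $\eta_1$. The third is monotonicity. This proves (F).

By (2) and (4), $R(x,\theta)\ge R(y,\theta)-n\delta$. Since $\sigma(\theta)\ge u$,
$$
p(\theta)-R(x,\theta)\le y_n\sigma(\theta)+(n+1)\delta\le\Big(y_n+\frac{(n+1)\delta}{u}\Big)\sigma(\theta).
$$
The left side is also at most $p(\theta)\le\sigma(\theta)$. This proves (W). ∎

### 3.2. Dependence on the bids

For $y\in A$, let $M(y)=\max_kR(y,e_k)$.

**Lemma 2.** *For $y\in A$, the map $R(y,\cdot)$ is $\sqrt n\,M(y)$-Lipschitz, and the map $g(y,\cdot)$ is $\sqrt n\,(M(y)+nu)$-Lipschitz.*

**Proof.** Raise one bid $\theta_i$ by $h\ge0$. Then $R(y,\cdot)$ changes by $h\,(R(y,e_i)-R(y,e_{i-1}))$, where $e_0=0$. This is at most $M(y)h$ in absolute value.

Each of $\sigma$ and $\sigma_{-k}$, $k\ne i$, rises by an amount in $[0,uh]$, while $\sigma_{-i}$ is unchanged. By (1), $p$ changes by at most $(n-1)uh$ in absolute value. As $0\le y_n\le1$, the function $g(y,\cdot)$ changes by at most $(M(y)+nu)h$.

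Now change the bids one at a time and use $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$. ∎

## 4. Application to the sampled program

Put $L=\sqrt n\,(2B+nu)$. By (3), $L\le3n^{3/2}u$.

**Theorem 3.** *Let $n\ge2$, let $U$ satisfy Assumption 1, and let $T$ be an $\varepsilon$-cover of $\Theta$.*

1. *Property (a) holds with $K_1=1$, and property (c) holds with $K_3=\sqrt{n-2+(n+1)^2/u^2}$.*
2. *Property (b) holds if and only if $\mathbb Y$ is bounded. It holds with $K_2=L$ if $\varepsilon\le1/(2\sqrt n)$, or if $T$ contains $e_1,\dots,e_n$.*
3. *For every $\varepsilon>0$,*
$$
0\le t^*-t_T\le\frac{(n+1)L}{u}\,\varepsilon\le3(n+1)n^{3/2}\varepsilon .
$$

**Proof.** (1) Property (a) is immediate. For $y\in\mathbb Y\setminus\mathbb X$, choose $\theta$ maximizing the continuous function $g(y,\cdot)$ on $\Theta$. Lemma 1 with $\delta=g(y,\theta)$ gives $x\in\mathbb X$ with $\|y-x\|\le K_3\delta$.

(2) If $\mathbb Y$ is bounded, then $M$ is bounded on $\mathbb Y$, and Lemma 2 gives (b). Conversely, (b) implies $g(y,\cdot)\le K_2\varepsilon$ on $\Theta$ for $y\in\mathbb Y$. Then $y_k\le R(y,e_k)\le B+K_2\varepsilon$ for $2\le k\le n-1$, so $\mathbb Y$ is bounded.

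For the explicit constant, it is enough by Lemma 2 to show that $M(y)\le2B$ on $\mathbb Y$. We know that $R(y,\cdot)\le p\le B$ on $T$. If $T$ contains every $e_k$, we are done. In general, comparing a maximizing $e_k$ with its nearest point of $T$ gives
$$
M(y)\le B+\sqrt n\,M(y)\,\varepsilon .
$$
Hence $M(y)\le2B$ when $\varepsilon\le1/(2\sqrt n)$.

(3) If $\varepsilon>1/(2\sqrt n)$, then $(n+1)L\varepsilon/u>n(n+1)/2>1$, and (5) suffices. Otherwise, part (2) shows that every $y\in\mathbb Y$ satisfies $g(y,\cdot)\le L\varepsilon$ on $\Theta$. Lemma 1 with $\delta=L\varepsilon$ gives $t^*\le y_n+(n+1)L\varepsilon/u$. Take the infimum over $y\in\mathbb Y$. ∎

**Remark 1.** Property (b) is false for some covers, so the qualification in part (2) cannot be removed. Take $n\ge3$, $T=\{e_1\}$ and $\varepsilon=\sqrt n$. Since $p(e_1)=R(y,e_1)=0$, we have $g(y,e_1)=0$ for all $y\in A$. Thus $\mathbb Y=A$, which is unbounded.

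In proving (b), TVBS apply to points of $\mathbb Y$ the bound $x_j\le B$, which their Lemma 9 establishes for points of $\mathbb X$. Whenever this bound does hold on $\mathbb Y$, we have $M(y)\le nB$, and Lemma 2 gives (b) with the constant $n^{3/2}(B+u)$.

## 5. Discussion

### 5.1. Summary

Under Assumption 1, lowering the partial sums of the rebate coefficients by the largest constraint violation, and truncating at zero, removes every deficit. The cost in the objective is at most $(n+1)/u$ times that violation. This gives the error bound (c) and, with a Lipschitz estimate, the sampling bound.

### 5.2. Comparison of the constants

Under their stronger assumptions on $U$, TVBS state the bound $\bar K_2\bar K_3\,\varepsilon$, where
$$
\bar K_2=2n^2B+(2n+1)\sqrt n\,u,\qquad
\bar K_3=\max\Big\{\frac1u,\ \sqrt{\rho^2(n-2)+\frac{(n\rho+1)^2}{u^2}}\Big\},
$$
and $\rho=B/p(e_2)\ge1$. Both $L$ and $n^{3/2}(B+u)$ are at most $\bar K_2$, and $(n+1)/u\le K_3\le\bar K_3$. So Theorem 3(3) implies their bound for every cover, including the covers for which (b) fails.

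For fixed $n\ge3$, their constant is unbounded over admissible $U$. As $U$ tends uniformly to $\min\{2a,1\}$, we have $p(e_2)\to0$ and $B\to2$, so $\rho\to\infty$. The last bound in Theorem 3(3) does not depend on $U$, and it also covers this limiting case.

### 5.3. Number of samples

Let $T$ consist of the points of $\Theta$ whose coordinates are multiples of $1/N$, for a positive integer $N$. It has $\binom{N+n-1}{n-1}$ points. Rounding to the nearest multiple preserves the order of the bids, so $T$ is a $\sqrt n/(2N)$-cover. Thus
$$
N\ge\frac{3n^2(n+1)}{2\tau}
$$
ensures $t^*-t_T\le\tau$, for every $U$ satisfying Assumption 1. Applying Lemma 1 with $\delta=L\sqrt n/(2N)$ to an optimal sampled solution yields rebates that never run a deficit. Their worst-case ratio is at most $t^*+\tau$.

### 5.4. Possible extensions

Lemma 1 uses only the homogeneity and monotonicity of $p$, together with $p\le\sigma$ and $\sigma\ge u$ on $\Theta$. It therefore applies to any allocation problem with these properties and the same form of total rebate. We have not addressed whether linear rebates are optimal among all rebates, or whether the power of $n$ in Theorem 3 can be reduced.

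## Appendix A. Monotonicity of the VCG surplus

For their class of functions $U$, the following statement is contained in Proposition 7(a) of TVBS. The proof below uses only the definitions of $\sigma$, $\sigma_{-k}$ and $p$.

**Proposition 4.** *Under Assumption 1, $p$ is nondecreasing in each coordinate on $\mathbb R_+^n$.*

**Proof.** Let $\theta'$ arise from $\theta$ by raising the $i$th bid from $s$ to $s'$. By (1),
$$
p=\sigma_{-i}+\sum_{k\ne i}(\sigma_{-k}-\sigma),
$$
and $\sigma_{-i}$ does not depend on that bid. So it suffices to show, for each $k\ne i$, that
$$
\sigma(\theta')+\sigma_{-k}(\theta)\le\sigma(\theta)+\sigma_{-k}(\theta'). \tag{A.1}
$$

For $z\in[0,1]$, let $V(z)$ be the largest welfare that the agents other than $i$ and $k$ can obtain from at most $z$ units, with $V=0$ if $n=2$. Taking convex combinations of allocations shows that $V$ is concave. If agent $i$ bids $s$ and receives $a$, and agent $k$ receives $d$, the best total welfare is
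$$
H_s(a,d)=sU(a)+\theta_kU(d)+V(1-a-d).
$$
Choose optimal shares, so that the left side of (A.1) equals $H_{s'}(a,d)+H_s(b,0)$.

If $a\le b$, exchange the two bids. The right side of (A.1) is at least $H_s(a,d)+H_{s'}(b,0)$, which exceeds the left side by
$$
(s'-s)\,(U(b)-U(a))\ge0.
$$

If $a>b$, exchange agent $i$'s shares as well, which is feasible because $b+d\le a+d\le1$. The right side of (A.1) is at least $H_s(b,d)+H_{s'}(a,0)$, which exceeds the left side by
$$
[V(1-a)-V(1-a-d)]-[V(1-b)-V(1-b-d)].
$$
This is nonnegative because $V$ is concave and $1-a<1-b$. ∎
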